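# Buffer Thresholds for Adaptive Streaming: Sharp Conditions on the Playback Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kumar showed that a streaming client which pays a price for transmission power has an optimal policy of threshold type. In their model, a slot delivers at most one packet of fixed length, playback drains one unit per slot, and the outage cost is linear in the number and duration of outages. We determine how far this theorem extends when deliveries and playback are random and independent across slots. Our model allows viewer abandonment and an arbitrary finite-state mechanism for handling and penalizing outages.

Threshold policies are optimal for *every* menu of delivery laws containing a free weakest action if and only if the amount played per slot is the sum of independent Bernoulli and geometric variables. Suppose instead that actions control only a packet's success probability and that overflow is discarded. Then thresholds are optimal for all such clients and all pause probabilities if and only if the playback step has a nonincreasing hazard rate.

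The positive results hold for the discounted, Blackwell and average cost criteria, and give an optimal decentralized policy under an average power constraint. With linear outage costs and discarded overflow, we also prove that thresholds are average optimal for packets sent over an observed on/off renewal channel whose gaps have finite mean and nonincreasing hazard rate.

## I. Introduction

Many video players choose their bitrate from the amount of video in the playback buffer [4]. They request data aggressively when the buffer is low, and favour picture quality or power savings when it is high. Such a rule is stored as a few thresholds, so it is useful to know when it loses nothing.

Real sessions have features that the known optimality theorems leave out. A slot may deliver several packets, and the playtime in a packet depends on its quality. A stalled player waits for a reserve before resuming, and the viewer's annoyance need not grow linearly with the wait. Viewers also pause and skip ahead. We show that, in the model below, the delivery and outage features cannot destroy the threshold structure under ordinary playback, whereas the law of playback can.

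### A. Past Works

Singh and Kumar [1, Theorem 1] show that a threshold policy is Blackwell optimal for a single client with packets of fixed length and unit-speed playback. They also assert, without proof, an extension to Markov fading. Their later paper [2] keeps the client model and completes the decentralized solution of the power-constrained problem. Bura et al. [3] prove a discounted threshold theorem for two service classes, with Bernoulli arrivals, Bernoulli playout, abandonment, and costs depending on the stall count. In all these models, a slot brings at most one packet of fixed size and drains at most one unit.

We build on two older ideas. Stidham and Weber [5] derive monotone optimal policies for queues with undiscounted costs from the fact that the state cannot skip levels downward. Lemma 4 is a maximum principle in that spirit. Brown [6] and Shanthikumar [7] prove monotonicity properties of uncontrolled renewal processes with decreasing failure rate. Lemma 6 carries a hazard-rate comparison of this kind over to a controlled buffer.

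### B. Challenges

The proofs in [1], [3] use induction on the horizon, which breaks down once deliveries have different sizes. Suppose an outage slot costs 1 and an action of cost $c$ fills a large buffer. With $h$ slots remaining, the optimal cost from level $x\ge1$ is $\min\{c,(h-x)^+\}$, which is in general not convex. We therefore work directly with the infinite-horizon equation.

Skips create a second difficulty. A charge for starting an outage puts a jump in the cost at the empty buffer, and skips make this jump felt in a single step from distant levels.

### C. Our Contribution

We prove the following for the model of Section II.

1. **Arbitrary deliveries (Theorem 1).** Thresholds are optimal for all clients exactly when playback is Bernoulli plus geometric. Unit-speed playback has this form, so the theorem of [1] extends to all delivery laws and outage mechanisms. The conclusion is also stronger than in [1]: the outage mechanism enters through one number, and the optimal rules are nested in that number.
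2. **Packet deliveries (Theorem 2).** If actions change only the success probability and overflow is discarded, a nonincreasing hazard rate of the playback step suffices. This allows heavy-tailed skips. The condition is necessary if the conclusion is to hold for all pause probabilities.
3. **Networks and fading (Theorems 3 and 4).** Both positive results give decentralized optimal policies under an average power constraint. With the costs of [1] and discarded overflow, the second also gives average optimality on a class of correlated on/off channels.

The counterexamples that prove necessity use a positive abandonment probability. We do not treat quality-switching costs, hard channel constraints or general Markov fading.

## II. System Description

*Network Description.* An access point (AP) serves $N$ clients in slotted time. We describe one client. While its video is playing, its buffer holds $x\in\{1,\dots,B\}$ units of playtime, and the AP picks an action $u$ from a finite menu $\mathcal U$. Action $u$ uses power $E(u)\ge0$, has expected quality cost $q(u)\ge0$, and delivers a random playtime $Z_u\in\{0,1,\dots\}$ with an arbitrary law. It is allowed when $x\le K_u$, and we call $K_u$ its *ceiling*. "No ceilings" means $K_u=B$ for all $u$.

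Write $u\succeq v$ if $\mathbb P(Z_u>k)\ge\mathbb P(Z_v>k)$ for all $k$. Write $u\succ v$ if, in addition, the two laws differ. We assume:

- There is a base action $u_0$ with $E(u_0)=q(u_0)=0$, $K_{u_0}=B$, and $u\succeq u_0$ for all $u$. Idling is an example.
- If $u\succ v$, then $K_u\le K_v$.

*Playback Description.* In each slot the viewer consumes $\xi\in\{0,1,\dots\}$ units. The law $\nu=(\nu_j)$ of $\xi$ is the *playback law*, and we put $\bar\nu_j=\mathbb P(\xi\ge j)$. Given the actions, all draws are independent. The new buffer level is
$$x'=\min\{B,x+Z_u\}-\xi .$$

*Streaming Experience Cost.* A playing state is a pair $(x,i)$. The *record* $i$ lies in a finite set and stays fixed during playback. There is also a finite set of *off states*.

A slot in state $(x,i)$ costs $q(u)+d_i$. With probability $\alpha\in[0,1)$, the viewer abandons the video and the client enters an off state $o_i'$. Otherwise it moves to $(x',i)$ if $x'\ge1$. If $x'\le0$, it pays a further $\ell_i$ in this slot and enters an off state $o_i$.

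Off states have arbitrary finite action sets, costs, nonnegative powers, and transition probabilities to any state. They can therefore express rebuffering rules, and nonlinear penalties on the capped length or number of stalls.

*The Model of [1].* Let $B_0$ be the buffer size in [1]. Take $B=B_0+1$, $\xi\equiv1$, a single record, $\alpha=d=0$, and $\ell$ equal to the outage-period cost $\lambda_O$. A transmission $u$ delivers $T$ units with probability $P(u)$ and has ceiling $B_0-T+1$, since packets sent at higher levels are lost. The empty buffer is the only off state.

## III. Problem Formulation

Let $\bar C$ and $\bar P$ denote the upper limits of the expected time-average cost and power, summed over the clients, from given initial states. For a budget $\bar E\ge0$, the AP solves
$$\min\ \bar C\quad\text{subject to}\quad\bar P\le\bar E \tag{Primal MDP}$$
over all history-dependent randomized policies.

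As in [1], we charge a price $\lambda\ge0$ per unit of power. Each client then faces its own Markov decision process (MDP), in which action $u$ costs $c(u)=q(u)+\lambda E(u)\ge0$.

We use three standard facts about finite MDPs [8], [9].

- A stationary policy is $\beta$-discount optimal if and only if it attains the minimum in the Bellman equation.
- The discounted cost of a stationary policy is a rational function of $\beta$.
- A *Blackwell optimal* policy, meaning one that is optimal for all $\beta$ near 1, is average optimal. Its average cost is at most the lower limit of the expected time-average cost of any policy from the same state.

## IV. Single Client Problem

**Definition 1 (Threshold Policy).** A *threshold rule* is a map $\pi$ from levels to allowed actions such that $\pi(x)\succ\pi(y)$ never holds for $y<x$. A *threshold policy* is a stationary deterministic policy that follows a threshold rule for each record. A client is *threshold-solvable* if it has a $\beta$-optimal threshold policy for every $\beta\in(0,1)$, and also a Blackwell optimal threshold policy.

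In the model of [1], this implies the threshold property defined there. If $\succ$ orders the menu totally, a threshold rule is given by at most $|\mathcal U|-1$ cut points. Otherwise, the definition constrains each comparable pair of actions.

For $\gamma\in(0,1)$ and $w\in\mathbb R$, define the *playing problem* by $V(z)=w$ for $z\le0$ and
$$
\begin{aligned}
V(x)&=\min_{u:\,x\le K_u}Q(x,u),\qquad 1\le x\le B,\\
Q(x,u)&=c(u)+\gamma\,\mathbb E\,U(x+Z_u),\\
U(y)&=\mathbb E\,V(\min\{B,y\}-\xi).
\end{aligned}\tag{1}
$$
This is a $\gamma$-contraction, so its solution is unique and continuous in the data. Fix an ordering of the menu with $u_0$ first, and let $\pi_w(x)$ be the first minimizer in (1).

Put $\Delta(k)=V(k)-V(k+1)$ for $k<B$, and $\Delta(k)=0$ for $k\ge B$. The value of one more delivered unit is
$$
S(y):=\gamma\,[U(y)-U(y+1)]=
\begin{cases}\gamma\sum_{j\ge0}\nu_j\Delta(y-j),&1\le y<B,\\ 0,&y\ge B.\end{cases}\tag{2}
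$$
Summation by parts gives
$$Q(x,v)-Q(x,u)=c(v)-c(u)+\sum_{k\ge0}\big[\mathbb P(Z_u>k)-\mathbb P(Z_v>k)\big]S(x+k).\tag{3}$$
We add a subscript $w$ when the terminal cost varies.

**Lemma 1.** If $w\le0$, then $\pi_w\equiv u_0$. If $\pi_w$ is a threshold rule for all $\gamma\in(0,1)$ and $w>0$, then the client is threshold-solvable.

*Proof.* Let $w\le0$. Always using $u_0$ costs $w\,\mathbb E_x\gamma^\tau$, where $\tau$ is the first time the level is nonpositive. Coupling the draws shows that $\tau$ is nondecreasing in $x$, so this cost is nondecreasing in $x$. Every action has $c(u)\ge0$ and $u\succeq u_0$. Hence this cost solves (1), with $u_0$ a minimizer at every level.

Now let $V_\beta$ be the client's discounted value function. Put
$$\gamma=\beta(1-\alpha),\qquad k_i=\frac{d_i+\beta\alpha V_\beta(o_i')}{1-\gamma},\qquad w_i=V_\beta(o_i)+\frac{\ell_i}{\beta}-k_i .$$
The Bellman equations at the states $(x,i)$ say exactly that $V_\beta(\cdot,i)-k_i$ solves (1) with $w=w_i$. So a $\beta$-optimal threshold policy is obtained by using $\pi_{w_i}$ for record $i$, and any minimizing actions in the off states.

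There are finitely many threshold policies, so one of them is optimal along a sequence $\beta\uparrow1$. At any state, the difference between its cost and that of another stationary deterministic policy is rational in $\beta$, and so has constant sign near 1. This policy is therefore Blackwell optimal. ∎

The next lemma is the usual exchange argument.

**Lemma 2.** Let $u\succ v$ and $y\le x$, and suppose that
$$Q_{w'}(y,v)-Q_{w'}(y,u)\ \ge\ Q_w(x,v)-Q_w(x,u).$$
Then $\pi_w(x)=u$ and $\pi_{w'}(y)=v$ cannot both hold.

*Proof.* If both hold, then $y\le x\le K_u\le K_v$, so both actions are allowed at both levels. The left side is at most 0 and the right side is at least 0. Both actions are thus minimizers in both places, and the fixed ordering cannot choose differently. ∎

The following lemma produces all our counterexamples. Note that if $w=1$ and there are no ceilings, value iteration shows that $V$ is nonincreasing with values in $[0,1]$. Hence $0\le S\le\gamma$.

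**Lemma 3.** Consider a playing problem with two actions, no ceilings and $w=1$. Suppose that $S(y)<S(y+1)$, and that $v\succeq u$ whenever $u$ is optimal at $y$ and $v$ is optimal at $y+1$. Then some client with the same playback law, four actions and no ceilings has no average optimal threshold policy. If the original deliveries lie in $\{0,1\}$, so do the new ones.

*Proof.* Choose $s$ with $S(y)<s<S(y+1)$, and a small $\eta>0$. Replace each action $u$ by two actions $u^-$ and $u^+$. Each delivers $Z_u$ with probability $1-\eta$. With the remaining probability, $u^-$ delivers 0 and $u^+$ delivers 1. Their costs are $c(u)$ and $c(u)+\eta s$ respectively, and $u_0^-$ is the new base action. In the new problem,
$$Q^\eta(x,u^-)-Q^\eta(x,u^+)=\eta\,[S^\eta(x)-s].$$
As $\eta\to0$, we have $S^\eta\to S$ and $Q^\eta(x,u^\pm)\to Q(x,u)$. So for small $\eta$, every optimal action at $y$ is some $u^-$ with $u$ originally optimal at $y$. Likewise, every optimal action at $y+1$ is some $v^+$ with $v$ originally optimal at $y+1$. Since $v^+\succ u^-$, no threshold rule is optimal in the new playing problem.

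Give this menu to a client with one record, $\alpha=1-\gamma$, $d=0$ and $\ell=1$. Its single off state is free, and with probability $\delta$ per slot it restarts playback at a uniformly chosen level.

Let $V^\pi$ be the cost of a rule $\pi$ in the new playing problem. A spell of playback under $\pi$ has mean cost $C^\pi=B^{-1}\sum_xV^\pi(x)$ and mean length $L^\pi\le1/\alpha$. The average cost is therefore $\delta C^\pi/(1+\delta L^\pi)$. Each of the finitely many threshold rules has $C^\pi>\min_{\pi'}C^{\pi'}$. For small $\delta$, none of them is average optimal. ∎

## V. Threshold Structure under Arbitrary Delivery Laws

Call $\nu$ *Bernoulli–geometric* if it is the law of $I+J$, where $I$ and $J$ are independent and
$$\mathbb P(I=1)=1-\mathbb P(I=0)=b\in[0,1],\qquad\mathbb P(J=k)=(1-a)a^k\quad(k\ge0),\quad a\in[0,1).$$
The case $a=0$ is ordinary playback with random pauses. The model of [1] has $a=0$ and $b=1$.

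**Lemma 4.** Let $0\le\rho<1$. Suppose that $f\ge0$ on $\{0,\dots,m\}$ and
$$f(x)\le\rho\max_{x-1\le y\le m}f(y),\qquad1\le x\le m.$$
Then $f$ is nonincreasing.

*Proof.* Let $M(x)=\max_{y\ge x}f(y)$. The hypothesis gives $M(x)\le\rho M(x-1)$. Since $M(x-1)=\max\{f(x-1),M(x)\}$ and $f\ge0$, it follows that $M(x-1)=f(x-1)$. ∎

**Lemma 5.** If $\nu$ is Bernoulli–geometric and $w\ge0$, then $S_w(y)$ is nonincreasing in $y\ge1$ and nondecreasing in $w$.

*Proof.* We study the value just before the geometric part of playback, $R(y)=\mathbb E\,V(y-J)$. We have $R(0)=w$, and for $1\le y\le B$,
$$R(y)=(1-a)V(y)+aR(y-1),\qquad U(y)=(1-b)R(y)+bR(y-1).\tag{4}$$
Put $\rho=a+(1-a)\gamma<1$, and $r(y)=R(y)-R(y+1)$ for $0\le y<B$.

Let $0\le w\le w'$ and $F=R_{w'}-R_w$. Then $F\ge0$, because the value increases with the terminal cost. Using the action $\pi_w(x)$ in the problem with terminal cost $w'$ gives
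$$V_{w'}(x)-V_w(x)\le\gamma\max_{x-1\le y\le B}F(y).$$
By (4), $F$ satisfies the hypothesis of Lemma 4. So $F$ is nonincreasing, that is, $r_w\le r_{w'}$. Since $V_0\equiv0$, this also shows that $r_w\ge0$.

Now fix $w\ge0$ and $1\le x<B$. The action $u=\pi_w(x+1)$ is allowed at $x$, so
$$\Delta(x)\le\mathbb E\,S(x+Z_u)\le\gamma\max_{x-1\le y<B}r(y).$$
By (4), $r(x)=(1-a)\Delta(x)+a\,r(x-1)$. Hence Lemma 4 applies to $r$, and $r$ is nonincreasing.

Finally, $S(y)=\gamma[(1-b)r(y)+b\,r(y-1)]\ge0$ for $1\le y<B$, and $S(y)=0$ for $y\ge B$. Both claims follow. ∎

**Theorem 1.** Let $\nu$ be a playback law.

**(a)** If $\nu$ is Bernoulli–geometric, then every client of Section II with playback law $\nu$ is threshold-solvable.

**(b)** In that case the optimal rules are nested: for fixed $\gamma$, if $y\le x$ and $w\le w'$, then $\pi_w(x)\succ\pi_{w'}(y)$ never holds. In particular, suppose the menu is totally ordered, and fix $\gamma$ and the action costs. Then a single list of at most $B(|\mathcal U|-1)+1$ rules contains an optimal rule for every record of every outage mechanism.

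**(c)** If $\nu$ is not Bernoulli–geometric, then some client with playback law $\nu$, four actions and no ceilings has no average optimal threshold policy.

*Proof.* (a), (b) Let $u\succ v$. By Lemma 5, the right side of (3) is nonincreasing in $x$ and nondecreasing in $w\ge0$. Lemma 2 then gives the nesting for $w\ge0$. For $w<0$, nesting holds because $\pi_w\equiv u_0$.

Taking $w=w'$ and applying Lemma 1 proves (a). In a totally ordered menu, the action at each level can only move upward as $w$ grows, so it changes at most $|\mathcal U|-1$ times. This gives the count in (b).

(c) Suppose that no such client exists. We show that $\nu$ is Bernoulli–geometric. We may assume $\nu_0<1$, since $\nu_0=1$ is the case $a=b=0$.

*A test problem.* Fix $\gamma\in(0,1)$ and $n\ge1$ with $\bar\nu_n>0$. Define $\theta_n\in(0,1)$ by
$$\theta_n=\gamma\,[\theta_n+(1-\theta_n)\bar\nu_n].$$
For $\theta$ near $\theta_n$, let $V=1$ on the nonpositive integers and
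$$V(x)=\min\{\theta,\ \gamma\,\mathbb E\,V(x-\xi)\},\qquad x\ge1.\tag{5}$$
For each $m$, the first $m$ equations determine $V(1),\dots,V(m)$ uniquely and continuously in $\theta$. Value iteration shows that $V$ is nonincreasing.

Let $\tau_x$ be the time needed to play at least $x$ units. Then $\gamma\,\mathbb E\,V(x-\xi)\le\mathbb E\gamma^{\tau_x}$, which tends to 0 as $x\to\infty$. Choose $B\ge n+2$ with $\mathbb E\gamma^{\tau_B}<\theta_n/2$. On $\{1,\dots,B\}$, equation (5) is then a playing problem with two actions: idling, and a refill that delivers $B$ units at cost $\theta-\gamma U(B)\ge0$.

*Just below $\theta_n$.* If $\theta<\theta_n$, then $V=\theta$ solves the first $n$ equations of (5), and refilling is the only optimal action at levels $1,\dots,n$. For $n\ge2$, Lemma 3 forces $S(n-1)\ge S(n)$.

*Just above $\theta_n$.* If $\theta>\theta_n$, then $\gamma U(n)<\theta$. Indeed, otherwise monotonicity would give $V=\theta$ on $\{1,\dots,n\}$, and hence $\gamma U(n)=\gamma[\theta+(1-\theta)\bar\nu_n]<\theta$, a contradiction. So idling is the only optimal action at levels $x\ge n$, and Lemma 3 forces $S(n)\ge S(n+1)$.

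*At $\theta_n$.* Both inequalities persist by continuity. We also have $\Delta(0)=1-\theta_n>0$, $\Delta(k)=0$ for $1\le k<n$, and $\Delta(k)=S(k)$ for $k=n,n+1$. Thus (2) gives
$$
\begin{aligned}
S(n-1)&=\gamma\Delta(0)\nu_{n-1}\qquad(n\ge2),\\
(1-\gamma\nu_0)\,S(n)&=\gamma\Delta(0)\nu_n,\\
(1-\gamma\nu_0)\,S(n+1)&=\gamma\Delta(0)\nu_{n+1}+\gamma\nu_1S(n).
\end{aligned}
$$
Substitute these into the two inequalities and let $\gamma\uparrow1$. With $a:=1-\nu_1/(1-\nu_0)$, we obtain
$$\nu_{n+1}\le a\,\nu_n\quad(n\ge1),\qquad\qquad\nu_2\le(1-\nu_0)\,\nu_1.\tag{6}$$
These hold trivially when the relevant tail $\bar\nu_n$ vanishes.

If $\nu_1=0$, then (6) gives $\nu_0=1$, which we excluded. So $a<1$, and
$$1-\nu_0=\sum_{n\ge1}\nu_n\le\frac{\nu_1}{1-a}=1-\nu_0 .$$
Equality forces $\nu_n=\nu_1a^{n-1}$ for all $n\ge1$. The second inequality in (6) now reads $\nu_0\le1-a$, so $b:=1-\nu_0/(1-a)$ lies in $[0,1]$.

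The Bernoulli–geometric law with these parameters has mass $\nu_0$ at 0, and its masses on $n\ge1$ decay with ratio $a$. It therefore equals $\nu$. ∎

## VI. Threshold Structure for Packet Clients

The counterexamples in Theorem 1(c) mix deliveries of very different sizes. We now show that a much larger class of playback laws is allowed when, as in [1], the action controls only the chance of success.

A *packet client* has no ceilings. Its action $u$ delivers a packet with probability $P(u)$ and nothing otherwise. The packet's playtime $Z\ge1$ may be random, but its law does not depend on $u$.

Write the playback law as
$$\nu=(1-\varepsilon)\delta_0+\varepsilon\mu,\qquad0<\varepsilon\le1.\tag{7}$$
Here $1-\varepsilon$ is the pause probability, and the *step law* $\mu$ is supported on $\{1,2,\dots\}$. Its hazard rate is $h_j=\mu_j/\bar\mu_j=\nu_j/\bar\nu_j$, defined for those $j\ge1$ with $\bar\mu_j:=\sum_{k\ge j}\mu_k>0$. We say that $\mu$ has *decreasing failure rate* (DFR) if $h_j$ is nonincreasing.

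Mixtures of geometric laws are DFR. They can describe a viewer who usually plays one unit per slot and occasionally makes a heavy-tailed skip.

For use in Section VIII, the next lemma also allows a cost that is linear in the overshoot.

**Lemma 6.** Consider (1) for a packet client with DFR step law and terminal values $V(z)=w-\kappa z$ for $z\le0$. Assume $\mathbb E\xi<\infty$ if $\kappa>0$. If $\Delta(0)\ge\kappa\ge0$, then the first minimizers in (1) form a threshold rule.

*Proof.* Put
$$D(x)=\gamma[U(x)-\mathbb E\,U(x+Z)],\qquad A(x)=D(x)-D(x+1)=S(x)-\mathbb E\,S(x+Z).$$
We have $Q(x,v)-Q(x,u)=c(v)-c(u)+[P(u)-P(v)]D(x)$. By the argument of Lemma 2, it suffices to prove $A\ge0$. Note that $A(x)=0$ for $x\ge B$.

*Step 1: a linear system.* The function $\varphi(t)=\max_u\{P(u)t-c(u)\}$ is nondecreasing and 1-Lipschitz, and $V(x)=\gamma U(x)-\varphi(D(x))$. Hence there are $p_x\in[0,1]$, with $p_x=0$ for $x\ge B$, such that
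$$\Delta(x)=S(x)-p_xA(x)=(1-p_x)S(x)+p_x\,\mathbb E\,S(x+Z),\qquad x\ge1.\tag{8}$$

Freeze the numbers $p_x$, and regard (2) and (8) as a linear system for $\Delta(1),\dots,\Delta(B-1)$. Its boundary data are $\Delta(0)$ and $\Delta(k)=\kappa$ for $k<0$. For every $\gamma\in(0,1)$, the system is a monotone contraction. Its solution is therefore linear in $(\Delta(0),\kappa)$, continuous in $(\gamma,\nu)$, and lies between 0 and $\Delta(0)$.

Since $\Delta(0)\ge\kappa\ge0$, it is enough to prove $A\ge0$ for the boundary data $(1,1)$ and $(1,0)$.

Define $G(y)=\sum_j\nu_j\Delta(y-j)\ge0$ and $e(k)=\Delta(k)-\mathbb E\,\Delta(k+Z)$. From (8),
$$e(k)=(1-p_k)A(k)+\mathbb E\,[p_{k+Z}A(k+Z)],\qquad k\ge1.\tag{9}$$
By (2), $S(y)\le\gamma G(y)$ for $y\ge1$, with equality for $y<B$. Hence
$$A(x)\ \ge\ \gamma\,[G(x)-\mathbb E\,G(x+Z)]=\gamma\sum_{j\ge0}\nu_j\,e(x-j),\qquad1\le x<B.\tag{10}$$

*Step 2: boundary data $(1,1)$.* Here $e(k)\ge0$ for $k\le0$. Taking negative parts in (10) and (9) and summing gives
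$$\sum_{x\ge1}A(x)^-\le\gamma\sum_{k\ge1}e(k)^-\le\gamma\sum_{k\ge1}\big[(1-p_k)+p_k\big]A(k)^- .$$
These sums are finite and $\gamma<1$, so $A\ge0$.

*Step 3: boundary data $(1,0)$.* The law $\mu=\delta_1$ is a limit of geometric laws, so by continuity we may assume $h_1<1$. Then every tail $\bar\nu_j$ is positive. No $h_j$ is zero, since otherwise the tails would not tend to 0. Thus $\nu_j=h_j\bar\nu_j$ is positive and strictly decreasing for $j\ge1$.

We claim that, for any $\gamma\in(0,1)$,
$$A\ge0\ \text{ everywhere}\quad\Longrightarrow\quad A(x)>0\ \text{ for }1\le x<B.\tag{11}$$
Assume $A\ge0$. By (9), $e(k)\ge0$ for $k\ge1$. For $k<0$, we have $e(k)=-\mathbb E\,\Delta(k+Z)\le0$. Since $h_j$ is nonincreasing, it follows that $(h_j-h_x)\,e(x-j)\ge0$ for every $j\ge1$.

Put $\Lambda(y)=\sum_{j\ge1}\bar\nu_j\Delta(y-j)$, which is bounded because $\Delta$ has finite support. Dropping the nonnegative term $j=0$ in (10), we get
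$$A(x)\ \ge\ \gamma h_x\sum_{j\ge1}\bar\nu_j\,e(x-j)=\gamma h_x\,[\Lambda(x)-\mathbb E\,\Lambda(x+Z)].$$
For $y\ge1$, (8) gives $\Delta(y)\le S(y)\le\gamma G(y)$. Therefore
$$\Lambda(y)-\Lambda(y+1)=G(y)-\Delta(y)\ \ge\ (1-\gamma)G(y)\ \ge\ (1-\gamma)\nu_y .$$
Since $Z\ge1$, we conclude that $A(x)\ge\gamma(1-\gamma)h_x\nu_x>0$. This proves (11).

Now vary $\gamma$, keeping the $p_x$ frozen. The set of $\gamma\in(0,1)$ for which $A\ge0$ is relatively closed, and by (11) it is open. As $\gamma\to0$, we have $G(y)=\nu_y+O(\gamma)$ uniformly in $y\ge1$. So (10) gives
$$A(x)\ge\gamma\,[\nu_x-\nu_{x+1}+O(\gamma)]>0,\qquad1\le x<B,$$
for small $\gamma$. The set is therefore nonempty, and hence equals $(0,1)$. ∎

**Theorem 2.** Let $\mu$ be a step law.

**(a)** If $\mu$ is DFR, then for every $\varepsilon\in(0,1]$, every packet client with playback law (7) is threshold-solvable.

**(b)** If $\mu$ is not DFR, then for some $\varepsilon\in(0,1)$, some packet client with playback law (7), $Z\equiv1$ and four actions has no average optimal threshold policy.

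*Proof.* (a) For $w>0$, using $u_0$ forever shows that $V(1)\le w$, so $\Delta(0)\ge0$. Apply Lemma 6 with $\kappa=0$, and then Lemma 1.

(b) Suppose that no such client exists. Fix $n\ge2$ with $\bar\mu_n>0$. We show that $h_n\le h_{n-1}$.

Take $B=n+1$, $w=1$ and $\gamma=1-\varepsilon^2$. The two actions are idling, and sending one unit with certainty at cost $c$. Sending is optimal at $x$ if and only if $S(x)\ge c$, and idling if and only if $S(x)\le c$. Any strict increase of $S$ would therefore satisfy the hypothesis of Lemma 3. So $S$ is nonincreasing for every $c\ge0$.

The quantity $S(n)\in[0,\gamma]$ is continuous in $c$, so we can choose $c\in[0,1]$ with $S(n)=c$. Sending is then optimal at levels $1,\dots,n$, and idling is optimal at $n+1$. Hence
$$\Delta(x)=S(x+1)\quad(1\le x<n),\qquad\Delta(n)=c=S(n).\tag{12}$$

We have $\Delta(0)\ge1-\gamma>0$. By (2) and (12), $0\le\Delta(x)\le\Delta(0)$. Divide $\Delta$ and $S$ by $\Delta(0)$. For $1\le y\le n$, equation (2) becomes
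$$S(y)-\Delta(y)=\varepsilon\Big[\mu_y+\sum_{j=1}^{y-1}\mu_j\Delta(y-j)-\Delta(y)\Big]+O(\varepsilon^2).\tag{13}$$

By (12) and (13), $\Delta(x)-\Delta(x+1)=O(\varepsilon)$ for $1\le x<n$. So along a subsequence $\varepsilon\to0$, the numbers $\Delta(1),\dots,\Delta(n)$ have a common limit $\zeta$. The bracket in (13) then tends to $\mu_y-\zeta\bar\mu_y$.

The left side of (13) is zero for $y=n$. For $y=n-1$, it equals $S(n-1)-S(n)\ge0$. Therefore $h_n=\zeta\le h_{n-1}$. ∎

## VII. Solution of Primal MDP

We return to the network. The argument is the standard Lagrangian one [1], [2], [10], and what is new is the class of clients it covers.

**Theorem 3.** Suppose that each client satisfies the hypothesis of Theorem 1(a) or Theorem 2(a), and that each off state has an action using no power. Then the Primal MDP has an optimal solution in which every client follows a threshold policy based on its own state. At most one client randomizes, and it does so once, at time zero, between two threshold policies.

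*Proof.* Let $C_n^\pi$ and $E_n^\pi$ be the average cost and power of client $n$ under a threshold policy $\pi$. Consider the finite linear program
$$\min_{m\ge0}\sum_{n,\pi}m_{n\pi}C_n^\pi\quad\text{subject to}\quad\sum_{n,\pi}m_{n\pi}E_n^\pi\le\bar E,\qquad\sum_\pi m_{n\pi}=1\ \text{ for all }n.$$
It is feasible, because each client has a threshold policy that uses no power. By duality, its value is
$$\max_{\lambda\ge0}\Big\{\sum_n\min_\pi\,(C_n^\pi+\lambda E_n^\pi)-\lambda\bar E\Big\}.$$

By Theorems 1 and 2, each inner minimum is the optimal average cost of client $n$ at price $\lambda$. It bounds from below the lower limit of that client's priced average cost under any network policy. For a feasible network policy, the expression in braces is thus at most $\bar C+\lambda\bar P-\lambda\bar E\le\bar C$. So the value of the program is a lower bound for the Primal MDP.

A basic optimal solution has at most $N+1$ positive entries, and each client needs at least one. Let client $n$ draw $\pi$ with probability $m_{n\pi}$ at time zero. This policy is feasible and attains the bound. ∎

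## VIII. Fading Channels

Between two transmission opportunities, a blocked channel drains the buffer just as a skip does. This lets us apply Lemma 6 to correlated fading.

Each slot is now either *usable* or *blocked*, and the AP learns which at the start of the slot. Nothing can be delivered in a blocked slot. Slot 0 is usable, and the gaps between consecutive usable slots are i.i.d. with law $\mu$.

The client plays one unit per slot and has the menu of a packet client. From level $x\ge0$, it moves to
$$\min\{B,\max(x,1)+Z_u\}-1,\qquad B\ge2.$$
It pays $c(u)$ for each action, 1 for each slot at level 0, and $\lambda_O\ge0$ for each new outage period. These are the dynamics and costs of [1], except that only the overflowing part of a packet is lost.

**Theorem 4.** If $\mu$ is DFR with finite mean, then this client has an average optimal policy of the following form. It idles in blocked slots. In usable slots its action depends only on the buffer level, and follows a threshold rule on the positive levels.

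*Proof.* Transmitting in a blocked slot is useless, so we observe the system at usable slots only. Charge to each epoch its action, and the outage costs of the following slots up to and including the next usable one.

Let $\xi\sim\mu$ be the gap, and put $z=\min\{B,\max(x,1)+Z_u\}-\xi$. The next state is $z^+$. If $z\le0$, the epoch contains $1-z$ outage slots. It then also incurs $\lambda_O$, unless $x=0$ and nothing was delivered. This is a finite MDP with finite expected costs.

Let $W$ be its value function with discount $\gamma$ per epoch. States 0 and 1 have the same transitions, and their costs differ by at most $\lambda_O$. Hence $W(0)\ge W(1)-\lambda_O$.

On the positive levels, $W$ solves (1) with $\nu=\mu$ and terminal values
$$V(z)=W(0)+\frac{\lambda_O+1-z}{\gamma},\qquad z\le0.$$
Thus $\kappa=1/\gamma$, and $\Delta(0)\ge(\lambda_O+1)/\gamma-\lambda_O\ge\kappa$. Lemma 6 gives an optimal threshold rule for each $\gamma$. As in Lemma 1, one of the resulting policies is Blackwell optimal, and so it minimizes the average cost per epoch.

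It remains to pass from epochs to slots. Let $\tau_n$ be the sum of the first $n$ gaps, and take $n=\lfloor t/\mathbb E\xi\rfloor$. Costs per slot are bounded. So under any policy, the expected costs of the first $n$ epochs and the first $t$ slots differ by $O(1+\mathbb E|\tau_n-t|)$. This is $o(t)$ by the law of large numbers in $L^1$. The same policy therefore minimizes the average cost per slot. ∎

For example, consider a two-state Markov channel. Let a usable slot follow a usable one with probability $p_{11}$, and a blocked one with probability $p_{01}>0$. The gap has hazard rate $p_{11}$ at 1 and $p_{01}$ thereafter. Theorem 4 thus covers every such on/off channel with nonnegative correlation, $p_{11}\ge p_{01}$. It also covers heavy-tailed DFR gaps with finite mean.
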